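# Error bounds beyond 2-regularity: necessary and sufficient conditions and the best constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov estimated the distance to the solution set of an irregular equation by a weighted residual. They assumed strong 2-regularity and a Lipschitzian, B-differentiable derivative of the degenerate part of the mapping. Under the same smoothness, but without surjectivity or complementability assumptions, we give a necessary and sufficient condition for this estimate to hold on a neighborhood of a solution in a Banach space. Whenever it holds, its best local constant equals that of the homogeneous model of the mapping. If the domain is finite-dimensional, the estimate holds exactly when it holds for the model and the germ of the solution set is homeomorphic to that of the model's zero cone. For analytic mappings between Banach spaces, it holds exactly when it holds for the model and this cone is the tangent cone to the solution set. Weights of higher order are also covered, and we give applications to an equivariant matrix equation and to a complementarity problem with nonisolated solutions.

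**Key words.** error bound – $C^{1,1}$-mapping – 2-regularity – noncritical solution – tangent cone – complementarity problem

## 1. Error bounds at irregular solutions

An error bound converts the residual of an equation, which can be computed, into an estimate of the distance to its solutions, which usually cannot. Let $F$ map a neighborhood of the origin of a Banach space $X$ into a Banach space $Y$, with $F(0)=0$, and let $D=F^{-1}(0)$. If $F$ is smooth and $F'(0)$ is onto, the Lyusternik–Graves theorem gives $\operatorname{dist}(x,D)\le M\|F(x)\|$ near $0$. For the irregular case, Avakov [3] found a weighted substitute. Izmailov and Solodov extended it to mappings that need not have a second derivative.

**Theorem 1** ([13, Theorem 4]). *Let $F$ be Fréchet differentiable near $0$, with $F'$ continuous at $0$, and let $\operatorname{im}F'(0)$ be the kernel of a bounded projector $P$. Let $PF'$ be Lipschitzian near $0$, and let $PF'(x)=B(x)+o(\|x\|)$ on a cone $K$, with $B$ positively homogeneous. Suppose there are $\nu,C>0$ such that, for each unit $h\in K$ with $\|F'(0)h\|\le\nu$ and $\|B(h)h\|\le\nu$, every $y\in Y$ has a preimage under $F'(0)+B(h)$ of norm at most $C\|y\|$. Then, for some $M$ and all small $x\in K\setminus\{0\}$,*
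$$\operatorname{dist}(x,D)\le M\left(\|(I-P)F(x)\|+\frac{\|PF(x)\|}{\|x\|}\right).\tag{1}$$

For $K=X$ the surjectivity assumption is called strong 2-regularity. It has been extended to higher orders in $p$-regularity theory [15, 5], and to multifunctions by Gfrerer [10].

Surjectivity is a real restriction. For square systems, such as reformulated complementarity problems, it forces the solution to be isolated [13, Sect. 3]. It can also be destroyed by symmetries or by dependent equations. In finite dimensions, no sufficient condition based only on $F'(0)$ and $B$ can avoid it (Remark 3). General slope criteria [4, 14] do avoid it, but they test the residual at points outside $D$.

For the unweighted estimate in finite dimensions there is an exact geometric answer. Izmailov, Kurennoy and Solodov [12] showed that it is equivalent to *noncriticality*: $D$ is Clarke regular at $0$, with tangent cone $\ker F'(0)$. See also Behling and Iusem [6]. We know of no corresponding published result for (1).

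Here we determine when (1) holds on a full neighborhood of $0$, under the smoothness assumptions of Theorem 1 with $K=X$. Call $H(x)=F'(0)x+\frac12B(x)x$ the *model* of $F$, and let $Z=H^{-1}(0)$.

- In Sect. 2 we prove that (1) is equivalent to a condition involving only $H$ and the set $D$. The best local constant is either infinite or equal to that of $H$. This identifies the constant in the strongly 2-regular case as well.
- In Sect. 3 we show that, for $\dim X<\infty$, (1) holds if and only if it holds for $H$ and the germs $(D,0)$ and $(Z,0)$ are homeomorphic. No metric property of the homeomorphism is required.
- In Sect. 4 we show that, for analytic $F$ between Banach spaces, (1) holds if and only if it holds for $H$ and $Z$ is the tangent cone to $D$.

For an arbitrary cone $K$ we give only a sufficient condition (Sect. 5). It contains Theorem 1 and requires no knowledge of $D$. All results are proved for weights of any order $p\ge2$, of which (1) is the case $p=2$.

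All spaces are real and $X\ne\{0\}$. We write $S$ for the unit sphere of $X$ and $\mathbb B(x,\delta)$ for a closed ball, and we set $\inf\emptyset=+\infty$. The tangent cone to a set $E$ at $z\in E$ is the contingent cone
$$T_E(z)=\Big\{v \;\Big|\; \liminf_{\tau\to0+}\operatorname{dist}(z+\tau v,E)/\tau=0\Big\}.$$
Two classical facts will be needed.

**Theorem 2** (Ekeland's principle [8]). *Let $E$ be a closed subset of a Banach space, let $f:E\to\mathbb R$ be continuous and bounded below, and let $z^0\in E$, $\varepsilon>0$. There is $z\in E$ with $f(z)\le f(z^0)$ and $f(z)\le f(z')+\varepsilon\|z'-z\|$ for all $z'\in E$.*

**Theorem 3** (Invariance of domain [11, Sect. 2.B]). *If an $m$-manifold admits a continuous injection into an $n$-manifold (both nonempty and without boundary), then $m\le n$. If $m=n$, the injection is an open mapping.*

## 2. $p$-noncriticality. The error bound and its best constant

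Fix an integer $p\ge2$. Our hypotheses are as follows.

**(H1)** $X,Y_1,\dots,Y_p$ are Banach spaces, and $Y=Y_1\times\dots\times Y_p$ carries the sum norm. The mapping $F=(F_1,\dots,F_p)$ is Fréchet differentiable near $0$, $F(0)=0$, and $F'$ is continuous at $0$.

**(H2)** For $j\ge2$ we have $F_j'(0)=0$ and, near $0$,
$$\|F_j'(x)-F_j'(x')\|\le L\max\{\|x\|,\|x'\|\}^{j-2}\|x-x'\|.$$

**(H3)** For $j\ge2$ there is $B_j:K\to\mathcal L(X,Y_j)$, positively homogeneous of degree $j-1$, such that $F_j'(x)=B_j(x)+o(\|x\|^{j-1})$ for $x\in K$.

We take $K=X$ everywhere except in Lemma 1 and Theorem 7, where $K$ is any cone. The setting of Theorem 1 corresponds to $p=2$, $F_1=(I-P)F$, $F_2=PF$. Nothing is assumed here about $\operatorname{im}F_1'(0)$. Since all questions are local, we intersect $D$ with a small closed ball about $0$ and regard it as closed.

Put $B_1\equiv F_1'(0)$ and define
$$\Psi(u)=(B_j(u))_{j=1}^p,\qquad H(u)=(B_j(u)u/j)_{j=1}^p,\qquad Z=H^{-1}(0),\qquad \Sigma=Z\cap S.$$
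The weighted residuals of $F$ and of its model $H$ are
$$r(x)=\sum_{j=1}^p\frac{\|F_j(x)\|}{\|x\|^{j-1}},\qquad \rho(x)=\sum_{j=1}^p\frac{\|H_j(x)\|}{\|x\|^{j-1}},\qquad r(0)=\rho(0)=0.$$
The corresponding best constants are
$$\mu(F)=\inf\{M>0\mid \operatorname{dist}(\cdot,D)\le Mr\ \text{near }0\},\qquad \mu(H)=\inf\{M>0\mid \operatorname{dist}(\cdot,Z)\le M\rho\ \text{on }X\}.$$
Thus the error bound under study is the statement $\mu(F)<\infty$.

We use the blow-up familiar from bifurcation theory [7]:
$$G_t(u)=(t^{-j}F_j(tu))_{j=1}^p,\qquad D_t=t^{-1}D,\qquad t>0.$$
For $h\in S$ we have $r(th)=t\|G_t(h)\|$, so the error bound reads $\operatorname{dist}(h,D_t)\le M\|G_t(h)\|$ for $h\in S$ and small $t$. It implies that, for small $t$,
$$\operatorname{dist}(u,D_t)\le2^{p-1}M\|G_t(u)\|\quad\text{if }1/2\le\|u\|\le2.\tag{2}$$

**Definition 1.** The solution $0$ is *$p$-noncritical* if the following conditions hold.

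**(N1)** For every $\delta>0$, $\inf\{\|H(h)\|\mid h\in S,\ \operatorname{dist}(h,\Sigma)\ge\delta\}>0$.

**(N2)** Each connected component of $\Sigma$ contains at least one element of $T_D(0)$.

**(N3)** There are $\theta\in(0,1)$ and $C>0$ such that, for all small $z\in D\setminus\{0\}$ and all $v\in X$,
$$\operatorname{dist}(v,T_D(z))\le\theta\|v\|+C\|\Psi(z/\|z\|)v\|.$$

We begin with two lemmas.

**Lemma 1.** *Assume (H1)–(H3) with any cone $K$. Then $G_t\to H$ and $G_t'\to\Psi$ as $t\to0+$, uniformly on bounded subsets of $K$. For each $\varepsilon>0$ there is $\sigma\in(0,1/2)$ such that*
$$\|G_t(u)-G_t(u')-\Psi(h)(u-u')\|\le\varepsilon\|u-u'\|\tag{3}$$
*whenever $0<t\le\sigma$, $h\in K\cap S$ and $u,u'\in\mathbb B(h,\sigma)$. If $K=X$, then $H'=\Psi$, the mapping $\Psi$ is Lipschitzian on bounded sets, and $r(x)=\rho(x)+o(\|x\|)$.*

*Proof.* The $j$th component of $G_t'(u)$ is $t^{1-j}F_j'(tu)$. Hence (H1) and (H3) give $G_t'\to\Psi$. The convergence $G_t\to H$ follows from differentiability for $j=1$, and by integration along rays for $j\ge2$.

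On $\mathbb B(0,2)$, the first component of $G_t'$ tends uniformly to $F_1'(0)$. By (H2), the others are Lipschitzian there with constants $2^{j-2}L$. The mean value inequality now gives (3). For $K=X$, the remaining assertions follow from the two uniform convergences and from passing to the limit in (H2). ∎

*Remark 1.* Condition (N1) holds if $\dim X<\infty$, by compactness. It also holds if $\mu(H)<\infty$, because $\operatorname{dist}(h,\Sigma)\le2\operatorname{dist}(h,Z)$ for $h\in S$ with $\operatorname{dist}(h,Z)<1$.

Under (N1), to prove $\mu(F)<\infty$ it suffices to obtain $\operatorname{dist}(h,D_t)\le M\|G_t(h)\|$ for small $t$ and for unit $h$ within some fixed distance of $\Sigma$. For the other unit $h$, the norm $\|G_t(h)\|$ stays away from zero for small $t$, while $\operatorname{dist}(h,D_t)\le1$.

**Lemma 2.** *Let $z\in E\subset X$. Let $f\ge0$ be defined near $z$, vanish on $E$, and satisfy $\operatorname{dist}(\cdot,E)\le Mf$ near $z$. Suppose that $f(z+v)=\psi(v)+o(\|v\|)$, where $\psi$ is continuous and positively homogeneous. Then $T_E(z)=\psi^{-1}(0)$ and*
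$$\operatorname{dist}(v,\psi^{-1}(0))\le M\psi(v)\quad\forall v\in X.$$

*Proof.* Given $v$ and small $\tau>0$, choose $z+\tau v_\tau\in E$ within $Mf(z+\tau v)+\tau^2$ of $z+\tau v$. Then $\|v_\tau-v\|\le M\psi(v)+o(1)$. Since $0=f(z+\tau v_\tau)=\tau\psi(v_\tau)+o(\tau)$, we also have $\psi(v_\tau)\to0$. The first relation gives $\psi^{-1}(0)\subset T_E(z)$. The reverse inclusion follows from the expansion of $f$ and the continuity of $\psi$.

Fix $\eta>0$. Repeating the construction, we obtain $v^0=v,v^1,\dots$ with
$$\|v^{i+1}-v^i\|\le M\psi(v^i)+2^{-i}\eta,\qquad\psi(v^{i+1})\le2^{-i}\eta.$$
This sequence converges to a zero of $\psi$ within $M\psi(v)+2(M+1)\eta$ of $v$. ∎

If $\mu(H)<\infty$, Lemma 2 applied to $E=Z$ and $f=\rho$ gives
$$T_Z(e)=\ker\Psi(e),\qquad\operatorname{dist}(v,\ker\Psi(e))\le\mu(H)\|\Psi(e)v\|\quad\forall e\in\Sigma,\ v\in X.\tag{4}$$

We can now prove the main theorem.

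**Theorem 4.** *Assume (H1)–(H3). Then $\mu(F)<\infty$ if and only if $0$ is $p$-noncritical. In that case*
$$\mu(F)=\mu(H)\qquad\text{and}\qquad T_D(0)=Z.$$

*Proof. Necessity.* Let $\mu(F)<M<\infty$. Lemma 2 with $E=D$, $z=0$, $f=r$, $\psi=\rho$ gives $T_D(0)=Z$ and $\mu(H)\le M$. Hence $\mu(H)\le\mu(F)$, and (N1), (N2) hold.

Next apply Lemma 2 at a small $z\in D\setminus\{0\}$, with $t=\|z\|$ and $\psi(v)=\|G_t'(z/t)v\|$. It gives
$$\operatorname{dist}(v,T_D(z))\le M\|\Psi(z/t)v\|+M\|G_t'(z/t)-\Psi(z/t)\|\,\|v\|,$$
and (N3) follows from Lemma 1.

*Sufficiency.* Choose $\varepsilon>0$ with $c:=\frac{1-\varepsilon}{1+\varepsilon}-\theta-C\varepsilon>0$. Take $\sigma$ from Lemma 1 and put $\eta=\sigma/4$. We claim that, for small $t$ and all $h\in S$,
$$\operatorname{dist}(h,D_t)\le\eta\quad\Longrightarrow\quad\operatorname{dist}(h,D_t)\le(C/c)\|G_t(h)\|.\tag{5}$$

We use an approximate projection, a device also employed in [17]. By Theorem 2 there is $z\in D_t$ such that $v=h-z$ satisfies $\|v\|\le2\eta$ and
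$$\|v\|\le\|h-z'\|+\varepsilon\|z'-z\|\quad\forall z'\in D_t.$$
For $w\in T_{D_t}(z)=T_D(tz)$, take $z'=z+\tau w+o(\tau)$ along a sequence $\tau\to0+$. Then
$$\|v\|\le(1-\tau)\|v\|+\tau\|v-w\|+\varepsilon\tau(\|v-w\|+\|v\|)+o(\tau).$$
Therefore $\operatorname{dist}(v,T_D(tz))\ge\frac{1-\varepsilon}{1+\varepsilon}\|v\|$. Both $h$ and $z$ lie in $\mathbb B(z/\|z\|,\sigma)$, so (3) gives
$$\|\Psi(z/\|z\|)v\|\le\|G_t(h)\|+\varepsilon\|v\|.$$
Inserting these two inequalities into (N3) yields $c\|v\|\le C\|G_t(h)\|$, which proves (5).

Choose $t_1>0$ so that, for $t\le t_1$, (5) holds and $(C/c)\|G_t(e)\|<\eta/2$ for all $e\in\Sigma$. The function
$$(t,e)\mapsto\operatorname{dist}(e,D_t)=\operatorname{dist}(te,D)/t$$
is continuous on $(0,t_1]\times\Sigma$, and by (5) it takes no value in $[\eta/2,\eta]$. Let $\Sigma'$ be a component of $\Sigma$. By (N2), the function takes a value below $\eta/2$ on the connected set $(0,t_1]\times\Sigma'$. It is therefore below $\eta/2$ throughout that set. Thus (5) applies to every unit $h$ with $\operatorname{dist}(h,\Sigma)<\eta/2$, and Remark 1 gives $\mu(F)<\infty$.

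*The constant.* Put $m=\mu(H)$ and suppose that $m<m'<\mu(F)<M<\infty$. There are $t_k\to0+$ and $h_k\in S$ with
$$d_k:=\operatorname{dist}(h_k,D_{t_k})>m'\|G_{t_k}(h_k)\|.$$
We reach a contradiction by showing that, along a subsequence,
$$d_k\le m\|G_{t_k}(h_k)\|+o(d_k).\tag{6}$$

Suppose first that $d_k$ stays away from zero. Choose $u_k\in Z$ with $\|h_k-u_k\|\le\operatorname{dist}(h_k,Z)+1/k$. Then $\|u_k\|\le3$ and $\operatorname{dist}(u_k,D_{t_k})\le Mr(t_ku_k)/t_k\to0$. Hence $d_k\le m\|H(h_k)\|+o(1)$, which gives (6).

Otherwise we may assume that $d_k\to0$. Then $H(h_k)\to0$, so (N1) provides $e_k\in\Sigma$ with $\|e_k-h_k\|\to0$. Choose $z_k\in D_{t_k}$ with $\|h_k-z_k\|\le2d_k$, and then $v_k\in\ker\Psi(e_k)$ with
$$\|h_k-z_k-v_k\|\le\operatorname{dist}(h_k-z_k,\ker\Psi(e_k))+d_k/k.$$
We have $\|v_k\|\le5d_k$. By (4) and (3),
$$\|h_k-z_k-v_k\|\le m\|G_{t_k}(h_k)\|+o(d_k).$$
Also $G_{t_k}(z_k+v_k)=o(d_k)$ by (3), so $\operatorname{dist}(z_k+v_k,D_{t_k})=o(d_k)$ by (2). Adding the last two distance estimates gives (6). ∎

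*Remark 2.* By Theorem 4, $\mu(F)$ depends only on the model and the solution set. For $p=2$, finiteness of $\mu(F)$ also gives $\operatorname{dist}(x,D)\le M\|F(x)\|^{1/2}$ near $0$, by the argument of [13, Remark 7].

*Remark 3.* Without surjectivity, the model alone cannot guarantee the bound. Let $X$ be Euclidean, $e\in\Sigma$ and $y\notin\operatorname{im}\Psi(e)$. The mapping with components $H_j(x)+\|x\|^{j+1}y_j$ has model $H$, and for it $G_t(e)=ty$. The bound would give zeros $z_t=e+O(t)$ of $G_t$. Then $\Psi(e)(z_t-e)+ty=o(t)$, contrary to the choice of $y$.

## 3. A topological criterion in finite dimensions

For smooth mappings, surjectivity of $\Psi$ on $\Sigma$ is known to make $D$ locally homeomorphic to $Z$ [7]. We show that, once the model satisfies the bound, this topological conclusion is equivalent to the bound for $F$. Finiteness of $\mu(F)$ and $\mu(H)$ is unaffected by equivalent norms, so we take $X$ Euclidean. Put $N(e)=\ker\Psi(e)$.

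The manifold property in the next lemma is essentially the observation of [6].

**Lemma 3.** *Assume (H1)–(H3), $\dim X<\infty$ and $m=\mu(H)<\infty$.*

*(a) The set $Z\setminus\{0\}$ has finitely many components. Each is a $C^1$ manifold invariant under positive scaling.*

*(b) There is $\sigma_0>0$ with the following property. If $e\in\Sigma$ and $\|u-e\|\le\sigma_0$, then $e$ is a nearest point of $Z$ to $u$ if and only if $u-e\perp N(e)$, and in that case it is the only nearest point.*

*Proof.* (a) Fix $e\in\Sigma$, let $k=\operatorname{rank}\Psi(e)$, and choose $\Lambda\in\mathcal L(Y,\mathbb R^k)$ injective on $\operatorname{im}\Psi(e)$. Near $e$, the set $\{\Lambda H=0\}$ is a $C^1$ manifold containing $Z$. Let $u\to e$ in this manifold, and let $u'\in Z$ be nearest to $u$. Then $\Lambda\Psi(e)(u-u')=o(\|u-u'\|)$. By the choice of $\Lambda$, the same holds for $\Psi(e)(u-u')$, and hence for $H(u)$. Since $\|u-u'\|\le2^{p-1}m\|H(u)\|$, we get $u=u'$ for $u$ near $e$.

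So $Z$ is a manifold near each point of $\Sigma$. Homogeneity and compactness of $\Sigma$ give (a).

(b) Orthogonality is necessary by (4). Conversely, let $u-e\perp N(e)$, and let $e'\in Z$ satisfy $\|u-e'\|\le\|u-e\|$. Let $\sigma_0\le1/2$, and let $L'$ be a Lipschitz constant of $\Psi$ on $\mathbb B(0,2)$. By (4),
$$\|e'-e\|^2\le2\langle u-e,e'-e\rangle\le2\sigma_0m\|\Psi(e)(e'-e)\|\le2\sigma_0mL'\|e'-e\|^2.$$
Thus $e'=e$ if $2\sigma_0mL'<1$. ∎

**Theorem 5.** *Assume (H1)–(H3) and $\dim X<\infty$. The following are equivalent.*

*(a) $\mu(F)<\infty$.*

*(b) $\mu(H)<\infty$, and there is a homeomorphism, fixing $0$, between neighborhoods of $0$ in $Z$ and in $D$.*

*(c) $\mu(H)<\infty$, and there is a continuous injection $\varphi$ of a neighborhood of $0$ in $Z$ into $D$ with $\varphi(0)=0$.*

*Proof.* Each statement implies $m=\mu(H)<\infty$, so assume this. For $z\in D$ we have
$$\operatorname{dist}(z,Z)\le m\rho(z)=o(\|z\|).\tag{7}$$
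If $\Sigma=\emptyset$, then $0$ is isolated in $D$, and all three statements hold by Remark 1. Let $\Sigma\ne\emptyset$.

Take $\sigma$ from Lemma 1 with $m\varepsilon\le1/2$. Put $\gamma=\frac12\min\{\sigma,\sigma_0\}$ and
$$U=\{x\mid\operatorname{dist}(x,Z)\le\gamma\|x\|\}.$$
A nearest point of $Z$ to $x\in U\setminus\{0\}$ has the form $te$, with $e\in\Sigma$, $\|x\|/2\le t\le2\|x\|$ and $\|x/t-e\|\le2\gamma$. By Lemma 3, the metric projection $\pi:U\to Z$ is single-valued, and hence continuous.

Suppose that $\pi(x)=\pi(x')=te$ with $0<t\le\sigma$. Then $x-x'\perp N(e)$, so (4) and (3) give
$$\|x-x'\|\le2mt\,\|G_t(x/t)-G_t(x'/t)\|.\tag{8}$$
By (7) and (8), $\pi$ is defined and injective on a small compact neighborhood $D^0$ of $0$ in $D$. It is therefore a homeomorphism of $D^0$ onto $\pi(D^0)$. We claim that
$$\mu(F)<\infty\iff\pi(D^0)\text{ is a neighborhood of }0\text{ in }Z.\tag{9}$$

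Assume the right-hand side. For small $x\in U\setminus\{0\}$, choose $x'\in D^0$ with $\pi(x')=\pi(x)$. Then (8) gives $\operatorname{dist}(x,D)\le2^pm\,r(x)$, and Remark 1 applies.

Conversely, let $\mu(F)<\infty$. For $e\in\Sigma$, let $Q$ be the orthogonal projector onto $N(e)$, and let $z$ minimize
$$f(z)=\|Q(z-e)\|+\|z-e\|$$
over $D_t$. Then $\|z-e\|\le2\operatorname{dist}(e,D_t)$, which tends to $0$ with $t$, uniformly in $e$. Put $v=-Q(z-e)$. By (3) and (2), for all small $t$ (independently of $e$) there is $z'\in D_t$ with $\|z'-z-v\|\le\|v\|/4$. Since $Q(z+v-e)=0$ and $\|z+v-e\|\le\|z-e\|$, we get $f(z')\le f(z)-\|v\|/2$. Hence $v=0$, and $\pi(tz)=te$ by Lemma 3. This proves (9).

In particular (a) implies (b), and clearly (b) implies (c).

Assume (c). For small $\delta>0$, the mapping $\chi=\pi\circ\varphi$ is a continuous injection of $Z\cap\mathbb B(0,\delta)$ into $\pi(D^0)$ that fixes $0$. Let $Z_1,\dots,Z_n$ be the components of $Z\setminus\{0\}$, and put
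$$Z_i(\delta)=\{x\in Z_i\mid\|x\|<\delta\},\qquad\delta'=\min\{\|\chi(x)\|\mid x\in Z,\ \|x\|=\delta\}>0.$$
Each connected set $Z_i(\delta)$ is mapped into one component $Z_{l(i)}$, and $\dim Z_i\le\dim Z_{l(i)}$ by Theorem 3.

Suppose these dimensions are equal. The set $\chi(Z_i(\delta))\cap Z_{l(i)}(\delta')$ is nonempty, and it is open in $Z_{l(i)}(\delta')$ by Theorem 3. It is also closed there, by compactness and the choice of $\delta'$. So it is all of $Z_{l(i)}(\delta')$. Every $\chi(Z_{i'}(\delta))$ accumulates at $0$, so injectivity then gives $l(i')\ne l(i)$ for $i'\ne i$.

It follows that $l$ permutes the components of largest dimension and sends no other component to them. By downward induction on dimension, $l$ is a permutation that preserves dimensions. Thus the image of $\chi$ contains $\{x\in Z\mid\|x\|<\delta'\}$, and (9) gives (a). ∎

## 4. Error bounds for analytic mappings

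We return to arbitrary Banach spaces. Assume (H1) and (H2), and let $F$ be analytic at $0$. This means that $F(x)=\sum_nA_n[x,\dots,x]$ near $0$, where the $A_n$ are bounded $n$-linear mappings and $\sum_n\|A_n\|R^n<\infty$ for some $R>0$.

By (H2), the expansion of $F_j$ has no terms of degree below $j$. Hence (H3) holds, and $G(t,u)=G_t(u)$ extends to a power series that converges absolutely for $\|u\|\le3$ and small $|t|$, with $G(0,\cdot)=H$.

For $k\ge1$, let $J_k$ be the set of polynomials $a(s)=a_0+\dots+a_{k-1}s^{k-1}$, with coefficients in $X$, such that $G(s,a(s))=O(s^k)$. Polynomials are normed by $\sum_i\|a_i\|$. For $a\in J_k$ write
$$G(s,a(s))=\Omega_k(a)s^k+O(s^{k+1}).$$
The coefficient $\Omega_k$ is a continuous polynomial in $a_0,\dots,a_{k-1}$. Adding $a_ks^k$ to $a$ changes this coefficient by $\Psi(a_0)a_k$.

**Definition 2.** A direction $e\in\Sigma$ is *unobstructed* if $\Omega_k(a)\in\operatorname{im}\Psi(e)$ for all $k\ge1$ and all $a\in J_k$ with $a_0=e$.

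This condition involves only the derivatives of $F$ at $0$. It is automatic when $\Psi(e)$ is onto.

Order-by-order solution of analytic equations is classical [2]. The principle that integrability of infinitesimal solutions forces nondegeneracy appears, for Fredholm gradient mappings, in Adams and Simon [1]; see also Feehan [9]. Our kernels and images need not be complemented, so we do not use a Lyapunov–Schmidt reduction.

When $\mu(H)<\infty$, put $\kappa=2^{p-1}\mu(H)+1$. The definition of $\mu(H)$ and Lemma 2 give the following for $1/2<\|u\|<2$:
$$\text{some }u'\in Z\text{ satisfies }\|u'-u\|\le\kappa\|H(u)\|;\tag{10}$$
$$\text{if }u\in Z,\text{ each }y\in\operatorname{im}\Psi(u)\text{ has a preimage of norm at most }\kappa\|y\|.\tag{11}$$
In particular, $\operatorname{im}\Psi(u)$ is closed in (11).

**Lemma 4.** *Let $E$ be a subset of a normed space, $b^0\in E$, and $\omega:E\to X$. Let $N\subset X$ be a subspace, $x\in X$, $\alpha,c>0$, and $d=\|x-\omega(b^0)\|$. Suppose that every $b\in E$ with $\|b-b^0\|\le4cd$ has these properties:*

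*(i) some $v\in N$ satisfies $\|x-\omega(b)-v\|\le\alpha+\|x-\omega(b)\|/8$;*

*(ii) for each $v\in N$ with $\|v\|\le2d$, some $b'\in E$ satisfies $\|b'-b\|\le c\|v\|$ and $\|\omega(b')-\omega(b)-v\|\le\|v\|/8$.*

*Then some $b\in E$ satisfies $\|b-b^0\|\le4cd$ and $\|x-\omega(b)\|\le8\alpha$.*

*Proof.* As long as $d_i=\|x-\omega(b^i)\|>8\alpha$, take $v$ from (i), note that $\|v\|\le2d_i$, and take $b^{i+1}$ from (ii). Then $d_{i+1}\le d_i/2$ and $\|b^{i+1}-b^i\|\le2cd_i$. The process stays within $4cd$ of $b^0$ and stops after finitely many steps. ∎

**Lemma 5.** *Let $\mu(H)<\infty$ and $e\in\Sigma$. If all points of $\Sigma$ near $e$ belong to $T_D(0)$, then $e$ is unobstructed.*

*Proof.* Choose a relatively open set $O\subset Z\cap\{1/2<\|u\|<2\}$ with $e\in O\subset T_D(0)$. We prove by induction on $k$ that $\Omega_k(a)\in\operatorname{im}\Psi(a_0)$ for all $a\in J_k$ with $a_0\in O$. Assume this for all smaller orders, fix such an $a$, and put $A=\Psi(a_0)$.

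First let $b\in J_k$ be near $a$, and let $u\in Z$ be near $a_0$. We construct $b'\in J_k$ with
$$b'_0=u,\qquad\|b'-b\|=O(\|u-b_0\|),\tag{12}$$
where the constant is independent of $b$ and $u$. Suppose that $1\le i<k$ and that the truncation $b'_{<i}\in J_i$ has been constructed with this estimate. By the induction hypothesis,
$$y=\Omega_i(b'_{<i})+\Psi(u)b_i\in\operatorname{im}\Psi(u).$$
Since $\Omega_i(b_{<i})+\Psi(b_0)b_i=0$, we have $\|y\|=O(\|u-b_0\|)$. Subtracting from $b_i$ the preimage of $y$ given by (11) defines $b_i'$. This proves (12).

As $a_0\in T_D(0)$, there are a sequence $t\to0+$ and points $x_t\to a_0$ with $G(t,x_t)=0$. We apply Lemma 4 with
$$E=J_k,\qquad b^0=a,\qquad\omega(b)=b(t),\qquad N=\ker A,\qquad x=x_t.$$
Here $d\to0$, so it suffices to check (i) and (ii) for $b$ near $a$ and for small $t$ and $v$, with a fixed $c$.

We have $\|G(t,b(t))\|\le c_1t^k$ with a fixed $c_1>0$. Continuity of the derivative of $G$ gives
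$$\|A(x_t-b(t))\|\le c_1t^k+\|x_t-b(t)\|/(8\kappa).$$
By (11), property (i) holds with $\alpha=\kappa c_1t^k$.

For small $v\in\ker A$, (10) gives $u\in Z$ with
$$\|u-b_0-v\|\le\kappa\|H(b_0+v)\|\le\|v\|/16.$$
Then (12) gives $b'$ with $\|b'-b\|\le c\|v\|$ and $\|b'(t)-b(t)-v\|\le(1/16+ct)\|v\|$. This proves (ii).

Lemma 4 yields $b^t\in J_k$ such that $b^t\to a$ and $x_t=b^t(t)+t^kw_t$, with $w_t$ bounded. Consequently
$$0=t^{-k}G(t,x_t)=\Omega_k(a)+Aw_t+o(1).$$
Since $\operatorname{im}A$ is closed, it contains $\Omega_k(a)$. ∎

**Lemma 6.** *Let $\mu(H)<\infty$. There is $\delta>0$ such that, for every unobstructed $e\in\Sigma$,*
$$\operatorname{dist}(u,D_t)\le8\kappa\|G_t(u)\|\qquad\text{for }0<t\le\delta,\ u\in\mathbb B(e,\delta).$$

*Proof.* Let $\mathcal W(X)$ be the Banach space of series $b(s)=\sum_{i\ge1}b_is^i$ with $\|b\|=\sum_i\|b_i\|<\infty$, and define $\mathcal W(Y)$ likewise. Let $A=\Psi(e)$ act on coefficients. Put
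$$\mathcal G(b)(s)=G(ts,e+b(s)).$$
The constant term of this series is $H(e)=0$.

A bounded multilinear mapping acts on absolutely summable series, by the Cauchy product, without increase of norm. So $\mathcal G$ maps the unit ball of $\mathcal W(X)$ smoothly into $\mathcal W(Y)$. On that ball it differs by $O(t)$ from the polynomial mapping $b\mapsto H(e+b(\cdot))$, and the same is true of their derivatives. The derivative of this polynomial mapping is Lipschitzian and equals $A$ at $b=0$. All constants are independent of $e\in\Sigma$.

Put $\varepsilon=1/(16\kappa)$. We conclude that there are $\sigma,c_2>0$, independent of $e$, such that (3) holds and
$$\|\mathcal G(b)-\mathcal G(b')-A(b-b')\|\le\varepsilon\|b-b'\|,\qquad\|\mathcal G(0)\|\le c_2t\tag{13}$$
for $0<t\le\sigma$ and $\|b\|,\|b'\|\le\sigma$.

Let $E=\{b\mid\|b\|\le\sigma,\ \mathcal G(b)=0\}$. We claim that
$$\|b\|+2\kappa\|\mathcal G(b)\|\le\sigma\ \Longrightarrow\ \|b^*-b\|\le2\kappa\|\mathcal G(b)\|\ \text{ for some }b^*\in E.\tag{14}$$
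Start from $b^1=b$, and suppose that $\mathcal G(b^k)=y_ks^k+O(s^{k+1})$. The polynomial $a(s)=e+\sum_{0<i<k}b^k_i(s/t)^i$ belongs to $J_k$. Since $e$ is unobstructed,
$$y_k=t^k\Omega_k(a)+Ab^k_k\in\operatorname{im}A.$$
Choose $\xi_k$ with $A\xi_k=-y_k$ and $\|\xi_k\|\le\kappa\|y_k\|$, and set $b^{k+1}=b^k+\xi_ks^k$. Then $\mathcal G(b^{k+1})=O(s^{k+1})$, and (13) gives
$$\|\mathcal G(b^{k+1})\|\le\|\mathcal G(b^k)\|-\|y_k\|+\varepsilon\|\xi_k\|\le\|\mathcal G(b^k)\|-\|y_k\|/2.$$
Thus $\|b^k\|+2\kappa\|\mathcal G(b^k)\|$ does not increase. This quantity bounds $\|b^{k+1}\|$, which justifies each use of (13). Moreover $\sum_k\|\xi_k\|\le2\kappa\|\mathcal G(b)\|$. At the limit $b^*$, every coefficient of $\mathcal G(b^*)$ vanishes. This proves (14).

We may assume $G_t(u)\ne0$. By (14) there is $b^0\in E$ with $\|b^0\|\le2\kappa c_2t$. Apply Lemma 4 with
$$\omega(b)=e+b(1),\qquad N=\ker A,\qquad x=u,\qquad c=2,\qquad\alpha=\kappa\|G_t(u)\|.$$
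Note that $\omega(E)\subset D_t$. For small $\delta\le\sigma$, independent of $e$, we have $\|b^0\|+11d\le\sigma$. Property (i) follows from (3) and (11). For (ii), (13) gives $\|\mathcal G(b+vs)\|\le\varepsilon\|v\|$, so (14) gives $b'\in E$ with $\|b'-b-vs\|\le\|v\|/8$. The conclusion of Lemma 4 is the required estimate. ∎

**Theorem 6.** *Assume (H1) and (H2), and let $F$ be analytic at $0$. The following are equivalent.*

*(a) $\mu(F)<\infty$.*

*(b) $\mu(H)<\infty$ and $T_D(0)=Z$.*

*(c) $\mu(H)<\infty$, and each connected component of $\Sigma$ contains an unobstructed direction.*

*Proof.* Theorem 4 shows that (a) implies (b), and Lemma 5 shows that (b) implies (c).

Assume (c), and let $e$ be unobstructed. By Lemma 6, every $e'\in\Sigma$ with $\|e'-e\|<\delta$ belongs to $T_D(0)$. By Lemma 5, every such $e'$ is unobstructed. Since $\delta$ is independent of $e$, the unobstructed directions form an open and closed subset of $\Sigma$. This subset meets every component, so it equals $\Sigma$. Lemma 6 and Remark 1 now give (a). ∎

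The restrictions in Theorems 5 and 6 cannot be dropped. In all examples below, $p=2$ and $Y_1=\{0\}$, so that $r(x)=\|F(x)\|/\|x\|$.

*Example 1.* (a) On $\mathbb R^2$ consider the $C^\infty$ mapping
$$F(x)=\big(x_1x_2,\ e^{-1/\|x\|}\sin(1/\|x\|)\big),\qquad F(0)=0.$$
Here $\mu(H)=\sqrt2$, and $T_D(0)=Z$ is the union of the axes. But $D$ is countable, so $\mu(F)=\infty$ by Theorem 5. Thus Theorem 6 fails for $C^\infty$ mappings.

(b) For $F(x)=x_1^3$ on $\ell^2$ we have $H=0$, $\mu(H)=0$, and $Z=\ell^2$ is linearly homeomorphic to the hyperplane $D$. Still $\mu(F)=\infty$. Thus Theorem 5 fails in infinite dimensions.

(c) For $F(x)=x_1^2$ on $\mathbb R^2$ we have $D=Z$ and $\mu(F)=\infty$. Thus the condition $\mu(H)<\infty$ is needed in both theorems.

## 5. Equations with identities. Applications

When the components of $F$ satisfy an identity, surjectivity can be replaced by solvability for the right-hand sides compatible with that identity. At first order this idea goes back to Weil [16]. The proof below uses the Lyusternik–Graves iteration.

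**Theorem 7.** *Assume (H1)–(H3) with any cone $K$. Let $W$ be a normed space, and let $\Gamma:S\to\mathcal L(Y,W)$ be a Lipschitzian mapping such that*
$$\|\Gamma(h)G_t(h)\|\le o(1)\|G_t(h)\|\quad\text{as }t\to0+,\text{ uniformly in }h\in S.\tag{15}$$
*Suppose there are $\nu,C>0$ such that, for all $h\in K\cap S$ with $\|H(h)\|\le\nu$ and all $y\in Y$, some $\xi\in X$ satisfies*
$$\|\xi\|\le C\|y\|,\qquad\|y+\Psi(h)\xi\|\le C\|\Gamma(h)y\|+\|y\|/4.\tag{16}$$
*Then $\operatorname{dist}(x,D)\le Mr(x)$ for some $M$ and all small $x\in K$.*

*If $K=X$ and $X,Y$ are finite-dimensional, such $\nu$ and $C$ exist whenever $\ker\Gamma(e)\subset\operatorname{im}\Psi(e)$ for all $e\in\Sigma$.*

*Proof.* Put $\varepsilon=1/(8C)$ and take $\sigma$ from Lemma 1. With $\lambda=\|u\|$, the $j$th component of $G_{t\lambda}(u/\lambda)$ is $\lambda^{-j}$ times that of $G_t(u)$. So (15) and the Lipschitz continuity of $\Gamma$ give, after decreasing $\sigma$,
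$$\|\Gamma(h)G_t(u)\|\le\varepsilon\|G_t(u)\|\quad\text{for }0<t\le\sigma,\ h\in S,\ u\in\mathbb B(h,\sigma).$$

Let $\nu'=\min\{\nu/2,\sigma/(2C)\}$, let $h\in K\cap S$, and let $t$ be small. If $\|G_t(h)\|>\nu'$, then $\operatorname{dist}(h,D_t)\le1\le\|G_t(h)\|/\nu'$.

Otherwise $\|H(h)\|\le\nu$. Set $u^0=h$ and $u^{i+1}=u^i+\xi^i$, where $\xi^i$ is given by (16) for $y=G_t(u^i)$. By induction and (3), the iterates stay in $\mathbb B(h,\sigma)$ and
$$\|G_t(u^{i+1})\|\le(2C\varepsilon+1/4)\|G_t(u^i)\|=\|G_t(u^i)\|/2.$$
They converge to a point of $D_t$ within $2C\|G_t(h)\|$ of $h$.

For the last assertion, fix $e\in\Sigma$. By linear algebra there is $C_e$ such that each $y$ admits $\xi$ with $\|\xi\|\le C_e\|y\|$ and $\|y+\Psi(e)\xi\|\le C_e\|\Gamma(e)y\|$. The same $\xi$ satisfies (16) with $C=C_e$ for all unit $h$ in a neighborhood of $e$ that does not depend on $y$. Compactness of $\Sigma$ and (N1) complete the proof. ∎

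Theorem 1 follows by taking $p=2$ and $\Gamma=0$. In each of the next three examples, 2-regularity fails.

*Example 2 (an equivariant equation).* Let $\mathbb S^n$ be the space of symmetric matrices of order $n\ge2$. Let $F:\mathbb S^n\times\mathbb R\to\mathbb S^n$ be any mapping that satisfies (H1)–(H3), has model
$$H(A,\lambda)=\lambda A-A^2,$$
and is equivariant under orthogonal conjugation of $A$. Equivariance under reflections in the eigenspaces of $A$ shows that $F(A,\lambda)$ commutes with $A$. So (15) holds for $\Gamma(A,\lambda)y=Ay-yA$.

The points of $\Sigma$ have the form $e=(\lambda\Pi,\lambda)$, where $\lambda\ne0$ and $\Pi$ is an orthogonal projector. In blocks adapted to $\Pi$,
$$\Psi(e)(U,\tau)=\lambda\operatorname{diag}(\tau I-U_{11},\,U_{22}).$$
Thus $\operatorname{im}\Psi(e)=\ker\Gamma(e)$, and this is a proper subspace unless $\Pi\in\{0,I\}$. Theorem 7 gives $\operatorname{dist}(x,D)\le M\|F(x)\|/\|x\|$ near $0$ for every such $F$.

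*Example 3 (the exact constant).* Let $H(u,v)=u\times v$ on $\mathbb R^3\times\mathbb R^3$, with Euclidean norms. The operator $\Psi(e)$ has rank $2$ at every $e\in\Sigma$, so no direction of $Z$ is 2-regular.

If $s_1\ge s_2$ are the singular values of the matrix $(u,v)$, then $\operatorname{dist}((u,v),Z)=s_2$ and $\|u\times v\|=s_1s_2$. Hence $\mu(H)=\sqrt2$. Every $F$ satisfying (H1)–(H3) with this model therefore has $\mu(F)=\sqrt2$ or $\mu(F)=\infty$. The first case occurs exactly when $(D,0)$ is homeomorphic to the germ of the cone of $3\times2$ matrices of rank at most one.

*Example 4 (a complementarity problem).* Consider the problem $x\ge0$, $g(x)\ge0$, $\langle x,g(x)\rangle=0$ in $\mathbb R^3$. As in [13, Sect. 3], its solutions are the zeros of the mapping $\Phi$ with components
$$\Phi_i(x)=2x_ig_i(x)-(\min\{0,x_i+g_i(x)\})^2.$$
Let $\bar x=(0,1,1)$ and $q(h)=h_2^2+h_3^2-h_1^2$. Let $g$ be any $C^2$ mapping with $g_i(\bar x+h)=q(h)+o(\|h\|^2)$ for $i=1,2,3$. Then $F(h)=\Phi(\bar x+h)$ satisfies (H1)–(H3), with
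$$H(h)=\big(-(\min\{0,h_1\})^2,\ 2q(h),\ 2q(h)\big),\qquad Z=\{h\mid q(h)=0,\ h_1\ge0\}.$$
Near each point of $\Sigma$, the cone $Z$ is a regular level set of $q$. Hence $\mu(H)<\infty$ by the Lyusternik–Graves theorem and compactness.

The cone $Z$ is homeomorphic to a plane. By Theorem 5, the distance from $x$ to the solution set is $O(\|\Phi(x)\|/\|x-\bar x\|)$ near $\bar x$ if and only if the solution set contains a topological two-dimensional disc centered at $\bar x$. This is the case, for instance, when $g_i(\bar x+h)=q(h)$ for all $i$.

The natural residual $\|\min\{x,g(x)\}\|$ gives no Lipschitzian bound here. At $\bar x+(0,s,0)$ it is $O(s^2)$, whereas by (7) the distance to the solution set is of order $|s|$.
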